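# A Short Proof of Existence and Uniqueness for the Generalized Functional ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 5.1 of Hooker (2007) asserts that the generalized functional ANOVA exists and is unique whenever the weight measure is grid closed. As stated, the theorem is false: both existence and uniqueness can fail. We prove its conclusion for exactly those measures for which it is true.

The proof rests on one identity: the sums of lower-order functions form the kernel of a bounded mixed difference operator. Existence and uniqueness each follow in a few lines. One application of Jensen's inequality verifies the hypothesis for the measures of Stone (1994), those of Chastaing, Gamboa and Prieur (2012), and the L-shaped distributions in Hooker's examples.

Keywords: dependent variables, hierarchical orthogonality, mixed differences, grid closure

## 1 Introduction

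The generalized functional ANOVA writes a function of dependent variables as a sum of effects, one for each subset of the variables. Let $w$ be a probability measure on $\mathbb R^d$ and let $F\in L^2(w)$. The effects $f_u(x_u)\in L^2(w)$, for $u\subseteq\{1,\dots,d\}$, are defined to minimize

$$\int\Big(\sum_u f_u(x_u)-F(x)\Big)^2\,dw \tag{1}$$

subject to

$$E(f_u\mid x_{u\setminus i})=0\qquad\text{for all } u \text{ and all } i\in u. \tag{2}$$

These are equations (3) and (5) of Hooker (2007), where the constraints are written as integrals against a density. We identify functions that agree almost everywhere, and call $w$ *well posed* if every $F$ has exactly one minimizer.

Hooker calls $w$ *grid closed* if, from any point of its support, another point of the support can be reached while any prescribed proper subset of the coordinates stays fixed. Open sets and unions of grids are his examples. His Theorem 5.1 states that every grid closed measure is well posed.

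### 1.1 Inadequacies of grid closure

**Uniqueness can fail.** Write $s_i=\operatorname{sign}(x_i)$, and let $w$ be uniform on $(0,1)^2\cup(-1,0)^2$. The effects $f_1=s_1$ and $f_2=-s_2$ have mean zero and add to zero. Every multiple of this pair is therefore a minimizer for $F=0$.

Connectedness does not help. Let $w$ be uniform on the connected open set of points in $(-1,1)^3$ that have both a positive and a negative coordinate. Almost surely exactly one pair of signs agrees, so

$$s_1s_2+s_1s_3+s_2s_3=-1.$$

Given $x_i$, the other two signs are uniform on the three patterns other than $(s_i,s_i)$. Hence $E(s_is_j\mid x_i)=-1/3$ for $j\ne i$. The three nonzero effects $f_{ij}=s_is_j+1/3$ satisfy (2) and add to zero.

Both examples also work on finite unions of grids, by restricting the coordinates to $\{\pm1/3,\pm2/3\}$.

**Existence can fail.** Let $x_1$ be standard Cauchy, and let $x_2-x_1$ be an independent standard normal variable. Then $w$ has a smooth positive density on all of $\mathbb R^2$. Take $F=x_2-x_1\in L^2(w)$, and put $t_n(y)=\max(-n,\min(y,n))$.

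The effects $-t_n(x_1)$ and $t_n(x_2)$ have mean zero by symmetry. Their sum tends to $F$ pointwise and is dominated by $|F|$, so it tends to $F$ in $L^2(w)$. The infimum of (1) is thus zero, and a minimizer would satisfy $F=f_\emptyset+f_1+f_2+f_{12}$.

By (2), $f_{12}$ is orthogonal to the other three terms. It is also orthogonal to every $t_n(x_2)-t_n(x_1)$, and so to $F$. Hence $f_{12}=0$, and

$$x_1+f_1(x_1)=x_2-f_2(x_2)-f_\emptyset$$

Lebesgue almost everywhere. By Fubini's theorem both sides are constant. But then $f_1=c-x_1$, which is not even integrable.

The standard normal measure on $\mathbb R^2$ has the same support and is well posed. No condition on the support alone can therefore characterize the well posed measures.

### 1.2 A corrected theorem

The hypothesis has to change. We show that $w$ is well posed if and only if each variable can be eliminated by a bounded linear operator, in the sense of Definition 3.1. In particular, our theorem covers every grid closed measure for which Hooker's conclusion holds. We also give a simple sufficient condition on $w$, under which the operators are ordinary averages.

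The closest earlier results are those of Stone (1994), for densities bounded above and below on a box, and their extension by Chastaing, Gamboa and Prieur (2012). They rest on an inequality

$$\Big\|\sum_u f_u\Big\|^2\ge\lambda\sum_u\|f_u\|^2,\qquad\lambda>0, \tag{3}$$

proved for hierarchical families of effects. From it one deduces that the space of sums is complete, projects $F$ onto that space, and treats the residual. Il Idrissi et al. (2023) obtain (3) from a matrix of angles between subspaces. Ferrere et al. (2026b) construct a Riesz basis of effects under Stone's hypothesis.

All of these conditions are only sufficient, and Kuskova, Zaytsev and Coppedge (2026) ask for a necessary and sufficient one. Our proof of existence and uniqueness needs no lower bound such as (3), no angles and no basis.

Several ingredients are borrowed.

- The mixed differences are those of the classical decomposition of Hoeffding (1948), formulated for general commuting projections by Kuo et al. (2010). Here they serve only to recognize lower-order functions, and they need not produce the effects.
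- Averaging out a variable is the partial dependence operation of Friedman (2001).
- The uniqueness step combines Stone's choice of a maximal effect with Hooker's idea of showing that an effect is orthogonal to itself.

Sergeant-Perthuis (2019) gives a related, purely algebraic criterion for decomposing a family of subspaces. The phenomena behind Section 1.1 also have precedents. Sums of marginal spaces need not be closed (Rüschendorf and Thomsen 1998), and Ferrere et al. (2026a) note that their categorical expansion need not be unique without full support.

### 1.3 Structure of the paper

Section 2 restates the problem in terms of subspaces, and Section 3 proves the theorem. Section 4 applies it and recovers the earlier existence and uniqueness results.

## 2 The functional ANOVA via projections

Let $H=L^2(w)$, and let $H_u$ be the closed subspace of functions of $x_u$ alone, so that $H_\emptyset$ consists of the constants. We write $-i$ for the complement of $\{i\}$, and $w_u$ for the marginal of $w$ on $x_u$. Define

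$$L_u=\sum_{i\in u}H_{u\setminus i},\qquad V_u=H_u\cap L_u^\perp,$$

with $L_\emptyset=\{0\}$. The space $L_u$ of lower-order functions is an algebraic sum, with no closure taken. Since conditional expectation is orthogonal projection, (2) says exactly that $f_u\in V_u$.

**Lemma 2.1.** *For any $w$, the sum $\sum_{v\subseteq u}V_v$ is dense in $H_u$. If every $L_v$ is closed, it equals $H_u$.*

*Proof.* Use induction on $|u|$, starting from $V_\emptyset=H_\emptyset$. Orthogonal projection gives $H_u=V_u+\overline{L_u}$. By the induction hypothesis for the sets $u\setminus i$, the sum $\sum_{v\subsetneq u}V_v$ is dense in $L_u$, and in the closed case it equals $L_u=\overline{L_u}$. □

The infimum of (1) under (2) is therefore always zero. Consequently, $w$ is well posed exactly when the summation map

$$S:\bigoplus_uV_u\to H,\qquad (f_u)_u\mapsto\sum_uf_u,$$

is a bijection. Here the domain is the external Hilbert direct sum.

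## 3 Existence and uniqueness

**Definition 3.1.** *A bounded linear operator $A_i$ on $H$* eliminates $x_i$ *if*

$$A_if=f\ \text{ for } f\in H_{-i},\qquad A_iH_u\subseteq H_{u\setminus i}\ \text{ for every } u. \tag{4}$$

That is, $A_i$ removes $x_i$, introduces no other variable, and does nothing when $x_i$ is absent. The operators need not commute or be self-adjoint. The following condition supplies them explicitly.

**Definition 3.2.** *The measure $w$ is* anchored *if there are probability measures $\nu_1,\dots,\nu_d$ on $\mathbb R$ and a constant $C$ such that $\nu_i\otimes w_{-i}\le Cw$ for each $i$, with $\nu_i$ placed in coordinate $i$.*

**Lemma 3.1.** *If $w$ is anchored, then $A_if(x)=\int f(z,x_{-i})\,\nu_i(dz)$ eliminates $x_i$.*

*Proof.* By Jensen's inequality,

$$\int(A_i|f|)^2\,dw\le\int f^2\,d(\nu_i\otimes w_{-i})\le C\int f^2\,dw.$$

So the integral defining $A_if$ converges almost everywhere, null functions go to null functions, and $A_i$ is bounded. Both properties in (4) can be read from the formula. □

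Given any operators $A_1,\dots,A_d$ that eliminate the variables, define the *mixed difference*

$$D_u=\prod_{i\in u}(I-A_i),$$

with the factors in any fixed order and $D_\emptyset=I$.

**Lemma 3.2.** *The operator $D_u$ vanishes on $H_v$ whenever $v\not\supseteq u$, and*

$$L_u=H_u\cap\ker D_u. \tag{5}$$

*Proof.* By (4), each $A_j$ maps each $H_v$ into itself. If $i\in u\setminus v$, the factor $I-A_i$ vanishes on $H_v$, and hence so does $D_u$. In particular, $L_u\subseteq H_u\cap\ker D_u$.

Conversely, let $f\in H_u$ and expand the product $D_uf$. One term is $f$. Every other term contains some $A_i$ with $i\in u$, and so lies in $H_{u\setminus i}$. Thus $D_uf=0$ implies $f\in L_u$. □

**Theorem 3.1.** *The criterion (1) has a unique minimizer under (2) for every $F\in L^2(w)$ if and only if every variable can be eliminated. In particular, this holds whenever $w$ is anchored. The minimizer satisfies $F=\sum_uf_u$.*

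*Proof.* Suppose that every variable can be eliminated.

*Existence.* By (5), every $L_u$ is closed. By Lemma 2.1, $S$ is onto.

*Uniqueness.* Suppose that $\sum_vf_v=0$, with $f_v\in V_v$ not all zero. Choose $u$ maximal under inclusion with $f_u\ne0$. By Lemma 3.2, $D_u$ annihilates all the other terms, so $D_uf_u=0$. By (5), $f_u\in L_u$. But $f_u\perp L_u$, so $f_u=0$, a contradiction.

*The converse.* Suppose that $S$ is a bijection. By the bounded inverse theorem it is an isomorphism. The sum $\sum_{v\subseteq u}V_v$ is then closed, and so equals $H_u$ by Lemma 2.1. In other words, a function in $H_u$ has $f_v=0$ unless $v\subseteq u$. The bounded operators $A_iF=\sum_{v\not\ni i}f_v$, where $(f_v)_v=S^{-1}F$, therefore satisfy (4). □

Finite supports show what grid closure misses. If $w$ has finite support $\Omega$, grid closure gives, for each $i$ and each $x\in\Omega$, some $z\neq x_i$ with $(z,x_{-i})\in\Omega$. Anchoring asks, for each $i$, for a single $z$ such that $(z,x_{-i})\in\Omega$ for all $x\in\Omega$. The proof of Hooker's Lemma 5.2 uses such a common value at its equation (7), although its hypothesis does not supply one.

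## 4 Demonstrations

**Densities on a box.** Stone (1994) assumes a density between constants $0<m\le M$ on a bounded box. Take $\nu_i$ uniform on the $i$th side. Then $\nu_i\otimes w_{-i}$ has density at most $M$ on the box, so $w$ is anchored with $C=M/m$.

**Domination of products of marginals.** Chastaing, Gamboa and Prieur (2012) assume that $w\ge c\,w_u\otimes w_{-u}$ for all $u$ and some $c>0$. Take $\nu_i=w_i$ and $C=1/c$. Only the $d$ inequalities with $|u|=1$ are used.

**Grids.** A finite product grid with positive weights is anchored. Take $\nu_i$ to be a point mass at any grid value of $x_i$.

**Small correlations between subspaces.** Il Idrissi et al. (2023) make two assumptions. The first is that $H_u\cap H_v=H_{u\cap v}$. The second is that the matrix $\Delta$ with unit diagonal and off-diagonal entries $-c_{uv}$ is positive definite. Here $c_{uv}$ is the supremum of $|\langle f,g\rangle|$ over $f\in H_u$ and $g\in H_v$ that have norm at most one and are orthogonal to $H_{u\cap v}$.

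For this class we keep their estimate, and Lemma 2.1 does the rest. Two distinct effects are either nested, and hence orthogonal, or both orthogonal to $H_{u\cap v}$. In either case $|\langle f_u,f_v\rangle|\le c_{uv}\|f_u\|\|f_v\|$. Expanding the square gives (3), with $\lambda$ the least eigenvalue of $\Delta$. So $S$ is injective with closed range. Its range is dense, so $S$ is a bijection.

**L-shaped distributions.** Let $\Omega\subseteq[0,1]^d$ be a Borel set that is preserved when any one coordinate of a point is replaced by any number in $[0,1/2]$. Let $w$ have a density between $m>0$ and $M$ on $\Omega$, and zero elsewhere. With $\nu_i$ uniform on $[0,1/2]$, the density of $\nu_i\otimes w_{-i}$ is at most $2M$ and vanishes outside $\Omega$. So $w$ is anchored with $C=2M/m$.

This covers the three non-rectangular uniform distributions in Sections 1.1 and 9 of Hooker (2007):

1. the square without its upper quadrant;
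2. the cube without its upper corner;
3. the part of the cube where at most one coordinate exceeds $1/2$.

The last two satisfy none of the earlier conditions above. Their supports are not products, which rules out all but the condition on $\Delta$.

To rule that out, let $b_i$ be the indicator of $x_i>1/2$. Put $e=b_1$ in case 2 and $e=1-b_1$ in case 3. Given any $x_1$ with $e=1$, the pair $(b_2,b_3)$ is uniform on $\{(0,0),(0,1),(1,0)\}$. The functions $e(b_2-1/3)$ and $e(b_3-1/3)$ are therefore orthogonal to $H_{\{1\}}$ and have correlation $-1/2$. By symmetry, $c_{uv}\ge1/2$ for any two distinct sets of size two. The entries of the corresponding $3\times3$ principal block of $\Delta$ add to at most zero, so $\Delta$ is not positive definite.

**Changes of weight.** If $aw\le w'\le bw$ for constants $0<a\le b$, the two measures have the same spaces $H_u$, with equivalent norms. The same operators eliminate the variables for both. By Theorem 3.1, $w'$ is well posed if and only if $w$ is, even though their effects differ.

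## 5 Conclusion

Grid closure guarantees neither existence nor uniqueness of the generalized functional ANOVA. The two together are equivalent to the existence of bounded operators that eliminate one variable at a time. Such operators identify the lower-order functions as the kernel of a mixed difference. The kernel is closed, which gives existence, and the mixed difference isolates a maximal effect, which gives uniqueness. For anchored measures, the argument uses only Jensen's inequality and orthogonal projection.
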